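# Erasing by Inserting: The Three Regimes of Data Poisoning for Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A semi-online poisoner may insert examples anywhere in the training stream, but the known rate guarantees come from attacks that only append. We ask what the freedom of position is worth.

We answer this for online logistic regression with any constant learning rate and any defense whose feasible set is finite. The number of insertions needed to come within $\epsilon$ of a target model is $O(\log(1/\epsilon))$, or $\Theta(\epsilon^{-\kappa})$ for some $\kappa>0$, or infinite for small $\epsilon$. Every exponent $\kappa>0$ occurs, and targets of the second kind cannot be approached by appending. The power law is the cost of erasing a clean example, which the attacker does by making the learner overconfident on it just before it arrives. We determine this cost up to a constant factor through a duality with matching pursuit.

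## 1 Introduction

Online learners such as spam filters and malware detectors train on data that an adversary can add to. A common defense discards every example outside a feasible set. Wang, Jha and Chaudhuri [2019] study such defenses for online gradient descent (OGD) and describe three regimes. In the easy regime, $O(\log(1/\epsilon))$ poisoning examples bring the learner within $\epsilon$ of a target. In the hard regime no attack succeeds. The intermediate regime is illustrated by examples but not characterized.

Their attacker may insert examples at any position, yet every semi-online attack they construct appends to the clean stream. This seems harmless, since the last examples have the last word. But suppose a keyword occurs in only one class of the feasible set. No feasible example can lower its weight, so an appending attacker cannot undo what the learner has learned about it. An inserting attacker can act in advance. It can inflate other weights until the clean example has almost no gradient, let that example pass, and then restore the other weights.

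We show that, for finite feasible sets, this maneuver is what separates the easy regime from the hard one. Finite sets cover every filter on binary or categorical features, and every attacker who can only replay genuine labeled examples. Our contributions are:

- We prove that the optimal cost of every target is at most logarithmic, an exact power law, or infinite (Theorem 3.4). For an appending attacker the power law never occurs.
- We show that the largest margin that $n$ examples can produce on a point $u$ is $h(u)\log n+O(1)$. Here $h(u)$ is the supremum of the total weights of matching pursuits of $u$ (Theorem 3.3).
- Under a mild non-orthogonality condition, we give the regime and the exponent of every target explicitly (Theorem 3.5).
- We show that insertion can simulate deletion. Erasing a burst of $N$ clean copies of a suitable example $x$ costs $\Theta((N/\epsilon)^{1/h(x)})$ insertions, which can be far fewer than $N$ (Theorem 3.6).

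The results need no assumption on the size of the learning rate. Their constants depend on the instance, and we do not estimate them.

**Related Work.** The closest work is that of Wang et al. [2019], from which we take the threat model, the one-sided form of a feasible set, and the convex obstruction to poisoning. Their logarithmic rate requires a feasible segment ending at the origin, which no finite set contains. Wang and Chaudhuri [2018] study attack positions experimentally. They find that, with a constant learning rate, semi-online attacks concentrate at the end of the stream.

Iterative machine teaching obtains logarithmic rates when the teacher can synthesize or rescale inputs [Liu et al., 2017] or synthesize labels [Liu et al., 2021]. Lessard et al. [2019] treat teaching as time-optimal control. These models have no clean stream to work around. Shumailov et al. [2021] show empirically that reordering genuine data can poison a model, and Lu et al. [2023] give a reachability threshold for offline poisoning. We know of no earlier classification of online poisoning rates.

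Our split of the feasible set corresponds to the separation types of Albert and Anderson [1984], and is also used by Ji and Telgarsky [2018]. On separable data in random order, SGD grows like $\log n$ times the maximum-margin vector [Nacson et al., 2019]. Theorem 3.3 is a counterpart for adversarial order and arbitrary data. Evron et al. [2023] relate sequential training of classifiers to projections.

The boundedness of relaxed projections is classical [Block and Levin, 1970; Meshulam, 1996], with recent extensions by Bauschke and Tung [2025] and Reem and Censor [2026]. Our Lemma A.2 is a directional version. Lemma A.1 is a finite-dimensional case of a result of Güntürk and Thao [2019], and we include a proof for completeness. The covering argument in Lemma A.6 is the idea behind blenders in dynamics [Bonatti and Díaz, 1996]. The existence of the exponent in Theorem 3.4 uses Miller [1994a,b].

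## 2 The Setting

### 2.1 Learning Algorithm

The learner runs unregularized OGD on the logistic loss, with learning rate $\eta>0$ and initial model $\theta_0\in\mathbb R^d$. The update depends on a labeled example $(x,y)$ only through $yx$, so we use the one-sided form and regard examples as vectors. With $\sigma(s)=1/(1+e^{-s})$, the update on $x$ is
$$T_x(\theta)=\theta+\eta\,\sigma(-\theta\cdot x)\,x .$$
We call $\theta\cdot x$ the *margin* of $x$, and $\eta\sigma(-\theta\cdot x)\in(0,\eta)$ the *amplitude* of the step. A *word* $W$ is a finite sequence of examples. Its length is $|W|$, and $W(\theta)$ is the model obtained by training on it from $\theta$.

### 2.2 Threat Model

**Defense.** The defense is a feasible set $\mathcal F\subset\mathbb R^d$. Except in Section 4, $\mathcal F$ is a finite set of nonzero vectors of norm at most $R$. Rejected examples do not change the model, so we take the clean stream $S$ to be a word over $\mathcal F$.

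**Attacker.** The attacker knows $\eta,\theta_0,S$ and $\mathcal F$, and has a target $\theta^*$. It may insert elements of $\mathcal F$ into $S$ at any positions, with repetition. It may not delete, alter or reorder clean examples.

## 3 Analysis

**Definition 3.1 (Poisoning cost).** $K(\epsilon)$ is the least number of insertions producing a stream $\tilde S$ with $\|\tilde S(\theta_0)-\theta^*\|\le\epsilon$. It is $\infty$ if no such stream exists. $K_{\rm app}(\epsilon)$ is the same quantity when all insertions must follow $S$.

We define the regimes by this optimal cost, rather than by the performance of a particular attack. All proofs are in Appendix A.

Let $\operatorname{cone}(\mathcal F)$ be the set of nonnegative combinations of $\mathcal F$, and put
$$L=\operatorname{cone}(\mathcal F)\cap-\operatorname{cone}(\mathcal F),\qquad \mathcal G=\mathcal F\cap L .$$
The subspace $L$ is the smallest face of a polyhedral cone. Hence $\operatorname{cone}(\mathcal G)=L$, and there is a vector $v$ with
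$$v\perp L,\qquad v\cdot x\ge1\quad\text{for all }x\in\mathcal F\setminus\mathcal G. \tag{1}$$

We call the examples in $\mathcal G$ *reversible* and the others *irreversible*. An irreversible example is *rigid* if it is orthogonal to $L$, and *tunable* otherwise. Reversible examples can change the margin of a tunable example, but not that of a rigid one.

### 3.1 The Cost of Confidence

To suppress an example, the attacker must give it a large margin. The cost is governed by matching pursuit [Mallat and Zhang, 1993], with positive weights and atoms chosen in any order.

**Definition 3.2 (Pursuit).** A *pursuit* of $u$ over $\mathcal G$ is a finite sequence
$$u_0=u,\qquad u_k=u_{k-1}-w_kx_k,\qquad x_k\in\mathcal G,\qquad w_k=\frac{u_{k-1}\cdot x_k}{\|x_k\|^2}>0 .$$
Let $h(u)$ be the supremum of $\sum_kw_k$ over all pursuits of $u$, including the empty one.

An irreversible example $x$ is tunable exactly when $h(x)>0$.

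**Theorem 3.3.** Let $\mathcal G$ be any finite set of nonzero vectors. For every $\eta$, $\theta_0$ and $u$, the number $h(u)$ is finite, and as $n\to\infty$,
$$\max\{u\cdot W(\theta_0): W\text{ a word over }\mathcal G,\ |W|\le n\}=h(u)\log n+O(1).$$

**Remark.** The attack plays a nearly optimal pursuit backwards, raising the margin of $x_k$ to about $\log(nw_k)$. This can beat repeating $u$ itself. Let $\mathcal G=\{\pm x_1,\pm x_2\}$, with unit vectors at angle $\phi\in(0,\pi/2)$. The two maximal weight sequences for $u=x_1$ are $(1)$ and $(\cos\phi,\ \sin^2\phi,\ \sin^2\phi\cos\phi,\ \sin^2\phi\cos^2\phi,\dots)$. So $h(x_1)=1+2\cos\phi$, whereas repeating $x_1$ gives coefficient $1$.

### 3.2 The Three Regimes

**Theorem 3.4.** For every finite $\mathcal F$ and every $\eta,\theta_0,S,\theta^*$, exactly one of the following holds as $\epsilon\to0$.

1. *(Easy.)* $K(\epsilon)=O(\log(1/\epsilon))$.
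2. *(Intermediate.)* $K(\epsilon)=\Theta(\epsilon^{-\kappa})$ for some $\kappa>0$.
3. *(Hard.)* $K(\epsilon)=\infty$ for all small $\epsilon$.

In the intermediate case, $S$ contains a tunable example, $\kappa\le\max\{1/h(x):x\in S\text{ tunable}\}$, and $K_{\rm app}(\epsilon)=\infty$ for all small $\epsilon$.

**Remark.** Costs such as $\log^2(1/\epsilon)$, $\epsilon^{-1}\log(1/\epsilon)$ and $e^{1/\epsilon}$ are therefore impossible.

When $L\ne\{0\}$, the logarithm cannot be improved for almost every target in a translate of $L$. There are $O((2|\mathcal F|)^K)$ streams with at most $K$ insertions, and each serves a set of targets of measure $O(\epsilon^{\dim L})$ in that translate. The Borel–Cantelli lemma along $\epsilon=2^{-j}$ then gives $K(\epsilon)=\Omega(\log(1/\epsilon))$ almost everywhere.

### 3.3 Computing the Exponent

Suppose that the features are nonnegative and include a constant. Then no two examples are orthogonal, so there are no rigid examples once $\mathcal G\neq\emptyset$. Without rigid examples, the classification is explicit.

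**Theorem 3.5.** Suppose $\mathcal F$ has no rigid example. If $\theta^*-\theta_0\notin\operatorname{cone}(\mathcal F)$, the target is hard. Otherwise let $\Gamma$ be the smallest face of $\operatorname{cone}(\mathcal F)$ containing $\theta^*-\theta_0$.

1. If every example of $S$ lies in $\Gamma$, the target is easy.
2. If not, the target is intermediate, with $\displaystyle\kappa=\max_{x\in S,\ x\notin\Gamma}\frac1{h(x)}$.

**Every exponent occurs.** Let $\mathcal F=\{(1,0),(-1,0),(a,1)\}$ with $a>0$. Let $S$ be the single example $(a,1)$, and let $\theta^*=\theta_0$. Then $\Gamma=L$ is the first axis and $h((a,1))=a$, so $K(\epsilon)=\Theta(\epsilon^{-1/a})$.

For $a=1$ this is a spam filter with a bias and one keyword that appears only in spam. Keeping the learner within $\epsilon$ of its initial model takes $\Theta(1/\epsilon)$ insertions.

**Rigid examples can change the exponent.** Add $(0,b)$, where $b>0$ and $\eta b^2=4$, to $\mathcal F$ and to the end of $S$. Take $\theta_0=0$ and $\theta^*=T_{(0,b)}(0)$. Then $\kappa=1/(3a)$, as shown in Appendix A.5.

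### 3.4 Insertion Simulates Deletion

The intermediate targets in Theorem 3.5 lie on the boundary of the reachable cone. Such targets arise naturally when the attacker wants the model that would have been learned without certain clean data.

**Theorem 3.6.**

1. Let $S'$ be obtained from $S$ by deleting any examples that are not rigid. Then the target $\theta^*=S'(\theta_0)$ is easy or intermediate.
2. Let $S$ consist of $N$ copies of a tunable example $x$, and let $\theta^*=\theta_0$. Then, uniformly over $N\ge1$ and $0<\epsilon\le1/2$,
$$1+K(\epsilon)=\Theta\big((N/\epsilon)^{1/h(x)}\big).$$

**Remark.** For fixed $\epsilon$, a vanishing fraction of poison erases the burst if and only if $h(x)>1$. For example, if $\mathcal F=\{\pm e_1,\dots,\pm e_r,x\}$ with $x=e_1+\dots+e_{r+1}$, then $h(x)=r$ and $O(N^{1/r})$ insertions suffice.

## 4 Infinite Feasible Sets

For compact feasible sets, costs between logarithmic and infinite can occur only when the origin lies on the boundary of the convex hull.

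**Corollary 4.1.** Let $\mathcal F\subset\mathbb R^d$.

1. If $0$ is in the interior of $\operatorname{conv}(\mathcal F)$, then $K_{\rm app}(\epsilon)=O(\log(1/\epsilon))$ for every target.
2. If $\mathcal F$ is compact and $0\notin\operatorname{conv}(\mathcal F)$, then every target is either hard or attained exactly. The hard targets include an open halfspace.

**The centroid defense.** Consider the $L_2$-distance-to-centroid defense with centroids $\mu_\pm$, threshold $\tau$, and a norm bound large enough to be inactive. Its one-sided feasible set is the union of the balls of radius $\tau$ around $\mu_+$ and $-\mu_-$. The critical threshold is therefore the distance from $0$ to the segment $[\mu_+,-\mu_-]$. This can be much smaller than the threshold $\min(\|\mu_+\|,\|\mu_-\|)$ above which Wang et al. [2019] prove a logarithmic rate.

**Finiteness is needed in Theorem 3.4.** Let $\mathcal F$ be the closure of $\{(s,\ s/\log(e/s)):0<s\le1\}$, with $S$ empty, $\theta_0=0$ and $\theta^*=(1,0)$. Repeating an example with small $s$ shows that $K(\epsilon)$ is finite.

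In a successful attack with $K$ examples and $\epsilon\le1/2$, those with $s\ge1/(4\eta K)$ contribute at least $1/4$ to the first coordinate. The second coordinate is then at least $1/(4\log(4e\eta K))$. Hence $K(\epsilon)=\Omega(e^{1/(4\epsilon)})$.

## 5 Conclusion

Against a finite feasible set, the intermediate regime consists of exact power laws, and it exists only because the attacker can act before a clean example arrives. A defense that is evaluated against appending attacks can therefore appear to exclude a target that is reachable at polynomial cost. It remains open to bound the constants in terms of the dimension, to determine the complexity of computing $h$, and to treat regularized or multiclass learners.

## Appendix A: Proofs to Theorems and Lemmas

The letters $C$ and $c$ denote positive constants that depend only on the fixed data and may change from line to line. We write $Q_x$ for the orthogonal projection onto $x^\perp$.

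A *path* over $\mathcal G$ is a finite sequence $y_k=y_{k-1}+s_kx_k$ with $s_k\ge0$ and $x_k\in\mathcal G$. It need not be a run of OGD. Its *price* is
$$\sum_k\big(1+s_k+e^{y_k\cdot x_k}\big).$$
In Lemmas A.1–A.5, $\mathcal G$ is any finite set of nonzero vectors of norm at most $R$.

### A.1 Statements and Proofs to Three Basic Lemmas

**Lemma A.1.** There are $q<1$ and $C$, depending only on $\mathcal G$, with the following properties.

1. If $x_1,\dots,x_m\in\mathcal G$ span $V$, then $Q_{x_m}\cdots Q_{x_1}$ has norm at most $q$ on $V$.
2. If $u_k=Q_{x_k}u_{k-1}$ with $x_k\in\mathcal G$, then $\sum_k\|u_k-u_{k-1}\|^{1/2}\le C\|u_0\|^{1/2}$.

In particular, every pursuit of $u$ has $\sum_kw_k^{1/2}\le C\|u\|^{1/2}$, and $h(u)\le C\|u\|$.

*Proof.* Subsets of $\mathcal G$ span finitely many subspaces. We induct on the dimension of the span $V$ of the sequence. Dimension $0$ is trivial.

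For part 1, let $x_1,\dots,x_k$ be the shortest prefix spanning $V$, and let $U=\operatorname{span}(x_1,\dots,x_{k-1})$. Write a unit vector of $V$ as $a+b$ with $a\in U$ and $b\in V\cap U^\perp$. By induction, the first $k-1$ projections send it to $a'+b$, where $a'\in U$ and $\|a'\|\le q_U\|a\|$ with $q_U<1$.

If $a\ne0$, then $\|a'+b\|<1$. If $a=0$, then $a'=0$ and $b\cdot x_k\ne0$. In both cases $\|Q_{x_k}(a'+b)\|<1$. The triples $(a,b,a')$ satisfying these constraints form a compact set, and there are finitely many pairs $(U,x_k)$, so the bound is uniform. Later projections do not increase the norm.

For part 2, we may assume $u_0\in V$. Cut the sequence into consecutive shortest blocks that span $V$, followed by a remainder that does not. By part 1, the $i$-th piece starts from a vector of norm at most $q^{i-1}\|u_0\|$. All but the last example of a piece lie in a proper subspace of $V$. By induction the piece contributes at most $C(q^{i-1}\|u_0\|)^{1/2}$. Now sum over $i$. ∎

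**Lemma A.2.** Let $y_k=y_{k-1}+s_kx_k$ for $k=1,\dots,n$, with $s_k\ge0$ and arbitrary vectors $x_k$. Given $H\ge0$, call step $k$ *tame* if $x_k\in\mathcal G$ and $y_k\cdot x_k\le H$. Let $B$ be the total Euclidean length of the other steps. Then for every $u$,
$$u\cdot y_n\le h(u)H+\|u\|(\|y_0\|+B).$$
In particular, if all steps are tame, then $\|y_n\|\le\|y_0\|+CH$.

*Proof.* Put $v_n=u$ and go backwards. If step $k$ is tame and $v_k\cdot x_k>0$, put $v_{k-1}=Q_{x_k}v_k=v_k-w_kx_k$. Since $v_{k-1}\perp x_k$,
$$v_k\cdot y_k=v_{k-1}\cdot y_{k-1}+w_k\,x_k\cdot y_k\le v_{k-1}\cdot y_{k-1}+w_kH.$$
Otherwise put $v_{k-1}=v_k$. Then $v_k\cdot y_k-v_{k-1}\cdot y_{k-1}=s_k\,v_k\cdot x_k$. This is at most $0$ for a tame step, and at most $\|u\|s_k\|x_k\|$ for any step.

The projections performed form a pursuit of $u$, so $\sum w_k\le h(u)$. Summing over $k$ gives the first claim. For the second, take $u=y_n$ and use Lemma A.1. ∎

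An OGD step that ends with margin above $H$ began with margin above $H-\eta R^2$, so its amplitude is at most $\eta e^{\eta R^2-H}$. Hence, among at most $n$ OGD steps on examples of $\mathcal G$,
$$\text{those not tame at level }H=\log n\text{ have total length at most }\eta Re^{\eta R^2}. \tag{2}$$

**Lemma A.3 (Repeating one example).** There are $C$ and $\Lambda\ge1$ such that the following hold for all $x\in\mathcal G$.

1. If $T_x^n(\theta)=\theta+sx=\theta'$, then $n\le C(s+e^{\theta'\cdot x})$. In particular, repeating $x$ sends its margin to infinity.
2. For every $\theta'$ and $s\ge0$ there are $n\ge0$ and $s'\in[s,s+\eta)$ with $T_x^n(\theta'-s'x)=\theta'$. If $s=0$, we can take $s'=0$.
3. For all $n$ and $\theta$, the Jacobian satisfies $\|DT_x^n(\theta)\|\le\Lambda$ and $\|DT_x^n(\theta)-Q_x\|\le\Lambda e^{-g/2}$, where $g=T_x^n(\theta)\cdot x-|\theta\cdot x|$.

*Proof.* Let $b=\eta\|x\|^2$. The margin evolves by $f(m)=m+b\sigma(-m)>m$.

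(1) A step from $m\le0$ has amplitude at least $\eta/2$, so there are at most $2s/\eta$ such steps. A step from $m>0$ satisfies $e^{f(m)}-e^m\ge be^m\sigma(-m)\ge b/2$, so there are at most $2e^{\theta'\cdot x}/b$ of those.

(2) The equation $T_x(\theta-ax)=\theta$ reads $a=\eta\sigma(-\theta\cdot x+a\|x\|^2)$. By the intermediate value theorem it has a solution $a\in(0,\eta)$, and then $a\ge\eta\sigma(-\theta\cdot x)$. Take such backward steps from $\theta'$. The margin decreases, so every amplitude is at least $\eta\sigma(-\theta'\cdot x)$. Stop as soon as their sum is at least $s$.

(3) We have $DT_x^n(\theta)=Q_x+(f^n)'(\theta\cdot x)(I-Q_x)$ and $f'(m)=1-b\sigma(m)\sigma(-m)$. Fix $m_0\ge0$ with $b\sigma(-m_0)\le1$. The factors of $(f^n)'$ are of three kinds.

- If $m\le-m_0$, then $0\le f'(m)\le1$.
- If $|m|<m_0$, then $|f'(m)|\le1+b$. An orbit has at most $n_0=1+2m_0/(b\sigma(-m_0))$ points in this interval.
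- If $m\ge m_0$, then $0\le f'(m)\le1-b\sigma(-m)/2\le e^{-(f(m)-m)/2}$.

The bounds of the third kind telescope, and the first orbit point of that kind is at most $|\theta\cdot x|+m_0+b$. Therefore
$$|(f^n)'(\theta\cdot x)|\le(1+b)^{n_0}\min\{1,\ e^{-(g-m_0-b)/2}\}.\qquad∎$$

### A.2 Proof to Theorem 3.3

Lemma A.1 shows that $h(u)$ is finite. Lemma A.2 and (2) give the upper bound. If $h(u)=0$, the empty word gives the lower bound. Otherwise the lower bound follows from Lemma A.3(1) and the next lemma, with $t=cn$.

**Lemma A.4.** Fix $\theta_0$ and $u$ with $h(u)>0$. For every $t\ge2$ there is a path from $\theta_0$ of price at most $Ct$ whose endpoint $y$ satisfies $u\cdot y\ge h(u)\log t-C$. Each step of the path is obtained by training repeatedly on one example.

*Proof.* Choose a pursuit $(u_k,x_k,w_k)_{k\le m}$ with $\sum w_k\ge h(u)-1/\log t$. Let $J=\{k:w_k\ge1/t\}$. Lemma A.1 and the inequality $w\log w\ge-2\sqrt w$ give
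$$|J|\le C\sqrt t,\qquad\sum_{k\notin J}w_k\le \frac C{\sqrt t},\qquad\sum_{k\in J}w_k\log w_k\ge-C. \tag{3}$$

Start from $y_m=\theta_0$ and process $k=m,\dots,1$. If $k\in J$, train on $x_k$, possibly zero times, until its margin is at least $\log(tw_k)$. If $k\notin J$, do nothing. Call the resulting model $y_{k-1}$.

The stages at which the model moves form our path. Each ends with margin at most $\log(tw_k)+\eta R^2\le C\log t$. By Lemma A.2, $\|y_k\|\le C\log t$ for all $k$. The price is thus at most
$$C|J|\log t+e^{\eta R^2}t\sum_k w_k\le Ct.$$

Since $u_k\perp x_k$, we have $u_{k-1}\cdot y_{k-1}=u_k\cdot y_k+w_k\,x_k\cdot y_{k-1}$. Summing over $k$ and using (3),
$$u\cdot y_0\ \ge\ -\|u\|\|\theta_0\|+\sum_{k\in J}w_k\log(tw_k)-C\log t\sum_{k\notin J}w_k\ \ge\ h(u)\log t-C.\qquad∎$$

### A.3 Statements and Proofs to the Steering Lemmas

A large margin is not enough for Theorem 3.4. The attacker must also hit a prescribed margin accurately, at the same order of cost. We first show that every path is followed closely by a true run with the same endpoint.

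**Lemma A.5 (Shadowing).** There are $\rho_0$ and $C$ with the following property. For every path $y_0,\dots,y_m$ over $\mathcal G$ there are points $p_k\in y_k+\operatorname{span}(\mathcal G)$ and integers $n_k\ge0$ such that
$$p_m=y_m,\qquad\|p_k-y_k\|\le\rho_0,\qquad p_k=T_{x_k}^{n_k}(p_{k-1}),$$
and $\sum n_k$ is at most $C$ times the price of the path.

*Proof.* Work backwards from $p_m=y_m$. Given $p_k$, let
$$\tilde s_k=\max\{0,\ (p_k-y_{k-1})\cdot x_k/\|x_k\|^2\}.$$
Lemma A.3(2) gives $n_k$ and $p_{k-1}=p_k-s_k'x_k$ with $s'_k\in[\tilde s_k,\tilde s_k+\eta)$. The errors $\Delta_k=p_k-y_k$ satisfy $\Delta_{k-1}=\Delta_k+(s_k-s'_k)x_k$.

If $\tilde s_k>0$, then $|\Delta_{k-1}\cdot x_k|\le\eta R^2$. If $\tilde s_k=0$, then $s'_k=0$, so the error moves along $+x_k$ and ends with $\Delta_{k-1}\cdot x_k\le0$. Thus $0=\Delta_m,\Delta_{m-1},\dots,\Delta_0$ is a path over $\mathcal G\cup-\mathcal G$ whose steps are all tame at level $\eta R^2$.

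Lemma A.2, applied to $\mathcal G\cup-\mathcal G$, bounds every $\|\Delta_k\|$ by a constant $\rho_0$. Hence $s'_k\le s_k+C$ and $p_k\cdot x_k\le y_k\cdot x_k+C$. Lemma A.3(1) now bounds $\sum n_k$. ∎

From here on, $\operatorname{cone}(\mathcal G)=L$ is a subspace.

**Lemma A.6 (Precision).** Fix $\rho$. For all $\xi,y\in L$ with $\|y\|\le\rho$ and all $\delta\in(0,1/2]$, some word over $\mathcal G$ of length at most $C(\|\xi\|+\log(1/\delta))$ takes $\xi$ to within $\delta$ of $y$.

*Proof.* We work inside $L$, and may assume $r=\dim L\ge1$. Since $\operatorname{cone}(\mathcal G)=L$, there is $\gamma>0$ such that every $\xi\in L$ has an $x\in\mathcal G$ with $\xi\cdot x\le-\gamma\|\xi\|$. Enlarge $\rho$ so that $\rho\ge\max(\rho_0,2\eta R^2/\gamma)$. If $\|\xi\|>\rho$, then for this $x$,
$$\|T_x(\xi)\|^2\le\|\xi\|^2-\eta\gamma\|\xi\|+\eta^2R^2\le(\|\xi\|-\eta\gamma/4)^2 .$$
So at most $C\|\xi\|$ steps bring the model into the ball $B_\rho$ of radius $\rho$ about the origin.

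*Claim.* There is $\ell$ such that every $y\in B_\rho$ equals $W(p)$, where $p\in B_\rho$, $|W|\le\ell$, and $W$ is $\frac12$-Lipschitz on the ball of radius $2\rho$ about $p$.

By Lemma A.1(1), cycling through a basis of $L$ contained in $\mathcal G$ gives $x_1,\dots,x_k$ with $\|Q_{x_k}\cdots Q_{x_1}\|\le\Lambda^{-r}/4$ on $L$. For a large constant $D$, define a path from $y_0=0$ along these vectors by
$$y_j\cdot x_j=|y_{j-1}\cdot x_j|+D.$$
By Carathéodory's theorem, $y-y_k$ is a nonnegative combination of linearly independent elements of $\mathcal G$. The path therefore extends to $y$ in at most $r$ further steps, with price bounded uniformly over $y\in B_\rho$. Lemma A.5 gives a word $W$ of bounded length and a point $p\in B_{\rho_0}$ with $W(p)=y$.

Let $\|\theta-p\|\le2\rho$. After $j\le k$ blocks of $W$, the image of $\theta$ is within $\rho_1=\rho_0+2\rho\Lambda^k$ of $y_j$. In each of these blocks, Lemma A.3(3) applies with $g\ge D-2R\rho_1$. Neither $k$ nor $\rho_1$ depends on $D$. So for large $D$, the Jacobian of the first $k$ blocks has norm at most $\Lambda^{-r}/2$. The remaining blocks contribute a factor of at most $\Lambda^r$. This proves the claim.

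Apply the claim repeatedly, writing $y^{(0)}=y$ and $y^{(i-1)}=W_i(y^{(i)})$. Every point of $B_\rho$ is within $2\rho$ of $y^{(n)}$. Training on $W_n,\dots,W_1$ in this order takes it to within $2\rho\,2^{-n}$ of $y$. ∎

**Lemma A.7 (Prescribing a margin).** Fix $x$ with $h(x)>0$ and $M_0\in\mathbb R$. For all $\xi\in L$, $M\ge M_0$ and $\delta\in(0,1/2]$, some word over $\mathcal G$ of length at most
$$C\big(\|\xi\|+e^{M/h(x)}+\log(1/\delta)\big)$$
takes $\xi$ to a point $\xi'$ with $|\xi'\cdot x-M|\le\delta$.

*Proof.* Since $x$ is not orthogonal to $L$, every $M\in[M_0,1]$ equals $y\cdot x$ for some $y$ in a fixed bounded subset of $L$. In this case Lemma A.6 suffices.

If $M>1$, Lemma A.4 gives a path from $0$ of price at most $Ce^{M/h(x)}$ whose endpoint has margin at least $M$ on $x$. Multiply the whole path by a factor $\lambda\in(0,1]$ so that its endpoint $y$ has $y\cdot x=M$. The price at most doubles, because $e^{\lambda m}\le1+e^m$.

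Lemma A.5 gives $p\in L$ with $\|p\|\le\rho_0$, and a word $W$ with $W(p)=y$ and $|W|\le Ce^{M/h(x)}$. This word is $\Lambda^{|W|}$-Lipschitz. Use Lemma A.6 to come within $\delta\Lambda^{-|W|}/(1+\|x\|)$ of $p$, and then apply $W$. The first stage takes at most $C(\|\xi\|+|W|+\log(1/\delta))$ examples. ∎

### A.4 Proof to Theorem 3.4

Write $\theta=\xi+z$ with $\xi\in L$ and $z\in L^\perp$, and let a bar denote projection onto $L^\perp$. Reversible examples act only on $\xi$, independently of $z$. Rigid examples act only on $z$, independently of $\xi$. We reduce the attack to a finite-dimensional problem for $z$.

Let $S^\circ$ be $S$ with its reversible examples removed. A *pattern* is a word $x_1,\dots,x_m$ of irreversible examples, with a marked subsequence equal to $S^\circ$. A *plan* is a pattern together with a number $a_j\ge0$ for each tunable entry. Its *outcome* is obtained from $z=\bar\theta_0$ by applying, in order,
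$$z\mapsto z+a_j\bar x_j\quad(x_j\text{ tunable}),\qquad z\mapsto T_{x_j}(z)\quad(x_j\text{ rigid}).$$
Its *error* is the distance from the outcome to $\bar\theta^*$. For $t\ge1$, a plan is *$(t,A)$-admissible* if $m\le A$ and $t^{-h(x_j)}\le a_j\le A$ for every tunable entry.

**Lemma A.8.** Let $0<\epsilon\le1/2$.

1. For every $A$ there is $C$ such that a $(t,A)$-admissible plan of error at most $\epsilon/2$ implies $K(\epsilon)\le C(t+\log(1/\epsilon))$.
2. There are $A$ and $C$ such that, whenever $K(\epsilon)<\infty$, some $(C(K(\epsilon)+1),A)$-admissible plan has error at most $\epsilon$.

*Proof.* (1) Split each tunable entry into $\lceil2a_j/\eta\rceil$ copies that share $a_j$ equally. Each copy of $x$ then has a planned amplitude $\alpha$ with
$$\min(t^{-h(x)},\eta/4)\le\alpha\le\eta/2.$$
If the entry was marked, keep one copy marked. Feed the entries in order, using the clean examples for marked entries and insertions for the rest. Feed each reversible clean example as early as the order of $S$ permits. There are boundedly many entries, so $z$ stays bounded.

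Immediately before each tunable entry $x$, insert the word of Lemma A.7 for
$$M=\log(\eta/\alpha-1)-z\cdot x,$$
where $z$ is the current component in $L^\perp$. Here $M\ge-C$ and $e^{M/h(x)}\le Ct$. The margin of $x$ is then within $\delta$ of $\log(\eta/\alpha-1)$, so its amplitude is within $\eta\delta/4$ of $\alpha$.

The rigid maps are Lipschitz, so the final $z$ is within $C\delta$ of the outcome of the plan. At the end, use Lemma A.6 to bring $\xi$ within $\delta$ of $\theta^*-\bar\theta^*$. With $\delta=c\epsilon$, the total error is at most $\epsilon$.

Each inserted word has length at most $C(\|\xi\|+t+\log(1/\epsilon))$, and $\|\xi\|$ grows by at most $\eta R$ per example. There are boundedly many such words, so their total length is $O(t+\log(1/\epsilon))$.

(2) Consider any run over $\mathcal F$ from $\theta_0$ that ends at $\theta_{\rm end}$, within distance $1$ of $\theta^*$. Suppose it has at most $n$ reversible steps, where $n\ge1$. By (1), the total amplitude of its irreversible steps is at most
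$$v\cdot(\theta_{\rm end}-\theta_0)\le A_0:=\|v\|(\|\theta^*-\theta_0\|+1).$$

Apply Lemma A.2 to any prefix of the run, with $H=\log n$. By (2), $B\le A_0R+\eta Re^{\eta R^2}$. So every $x\in\mathcal F$ has margin at most $h(x)\log n+C$ throughout the run. It follows that
$$\text{every step on an irreversible }x\text{ has amplitude at least }c\,n^{-h(x)}, \tag{4}$$
where $c$ depends only on $\mathcal F,\eta,\theta_0,\theta^*$. Rigid examples have $h(x)=0$, so there are at most $A_0/c$ rigid steps.

Now take an optimal attack, with $n=K(\epsilon)+|S|+1$. Cut the run at its rigid steps and at its clean irreversible steps. Between cuts, $z$ changes only by translations due to inserted tunable examples. Within each such stretch, merge all copies of the same tunable example into one entry, adding their amplitudes.

This gives a plan of bounded length with outcome $\bar\theta_{\rm end}$. Its amplitudes are at most $A_0$. By (4) they are at least $(Cn)^{-h(x)}$, since $h$ takes finitely many positive values on tunable examples. ∎

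We use the following result. Let $\mathbb R_{\rm an}^{\mathbb R}$ be the real field expanded by the restricted analytic functions and all power functions $t\mapsto t^r$, for $t>0$ and $r\in\mathbb R$.

**Fact [Miller, 1994a,b].** The structure $\mathbb R_{\rm an}^{\mathbb R}$ is o-minimal and polynomially bounded. Consequently, every function $f:[1,\infty)\to\mathbb R$ definable in it is either eventually zero, or satisfies $f(t)/t^r\to a$ as $t\to\infty$ for some real $r$ and some $a\ne0$.

Fix $A\ge\max(1,|S|)$ as in Lemma A.8(2), and let $E(t)$ be the least error of a $(t,A)$-admissible plan. There are finitely many patterns of length at most $A$. For each, the outcome is a real analytic function of the amplitudes, and we use it only on a compact box. Hence $E$ is definable in $\mathbb R_{\rm an}^{\mathbb R}$. It is also nonnegative and nonincreasing, so there are three cases.

- **$E(t)=0$ for large $t$.** Lemma A.8(1) gives $K(\epsilon)=O(\log(1/\epsilon))$.
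- **$E(t)=\Theta(t^{-\beta})$ with $\beta>0$.** The two parts of Lemma A.8 give $K(\epsilon)=\Theta(\epsilon^{-1/\beta})$.
- **$\inf E>0$.** Lemma A.8(2) gives $K(\epsilon)=\infty$ for small $\epsilon$.

It remains to prove the last sentence of the theorem. Suppose $E(t)\to0$. By compactness, some plan of length at most $A$ with amplitudes in $[0,A]$ has error $0$. Delete its unmarked tunable entries of amplitude $0$, and raise its marked zero amplitudes to $t^{-h(x_j)}$. For large $t$ the result is $(t,A)$-admissible.

If $S$ has no tunable example, nothing was raised, so the target is easy. Otherwise the outcome is Lipschitz in the amplitudes, so $E(t)\le Ct^{-h_0}$, where $h_0$ is the least $h(x)$ over tunable $x\in S$. In the intermediate case this gives $\kappa\le1/h_0$.

Finally, appending to $S$ is the same as inserting into the empty stream with initial model $S(\theta_0)$. The empty stream has no tunable example. So $K_{\rm app}(\epsilon)$ is either $O(\log(1/\epsilon))$ or infinite for small $\epsilon$. Since $K\le K_{\rm app}$, the first option is impossible for an intermediate target. ∎

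### A.5 Proof to Theorem 3.5

Every run ends in the closed set $\theta_0+\operatorname{cone}(\mathcal F)$, so targets outside it are hard. Otherwise $\theta^*-\theta_0$ lies in the relative interior of $\Gamma=\operatorname{cone}(\mathcal F\cap\Gamma)$. Hence
$$\theta^*-\theta_0=\sum_{x\in\mathcal F\cap\Gamma}\alpha_xx\qquad\text{with all }\alpha_x>0 .$$
Every face contains $L$, so the examples outside $\Gamma$ are tunable.

**Upper bound.** Take the pattern $S^\circ$, followed by one copy of each irreversible example in $\Gamma$. For each such example $x$, divide $\alpha_x$ equally among its occurrences. Give each entry $x\notin\Gamma$ the amplitude $t^{-h(x)}$. For a fixed $A$ and all large $t$, this plan is $(t,A)$-admissible.

If all of $S$ lies in $\Gamma$, the error is $0$. Otherwise it is $O(t^{-1/\kappa})$, with $\kappa$ as in the statement. Lemma A.8(1) gives the upper bound in both cases.

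**Lower bound.** Choose $v'$ with $v'\perp\Gamma$ and $v'\cdot x\ge1$ on $\mathcal F\setminus\Gamma$. Let $x\notin\Gamma$ be a clean example. For a successful attack with $K$ insertions and $\epsilon\le1$, (4) gives
$$\|v'\|\epsilon\ \ge\ v'\cdot(\theta_{\rm end}-\theta^*)=v'\cdot(\theta_{\rm end}-\theta_0)\ \ge\ c\,(K+|S|+1)^{-h(x)} .$$
Thus $K(\epsilon)=\Omega(\epsilon^{-1/h(x)})$. ∎

**The example with a rigid point.** Here $z$ is a scalar. The rigid map is $\psi(z)=z+(4/b)\sigma(-bz)$, which is increasing. Every move of a plan is therefore increasing in $z$ and never lowers $z$. So the best admissible plan has no unmarked entry and uses the amplitude $t^{-a}$. Since
$$\psi(z)-\psi(0)=z-\tfrac2b\tanh(bz/2)\sim b^2z^3/12\qquad(z\to0),$$
we get $E(t)=\Theta(t^{-3a})$ and $\kappa=1/(3a)$.

### A.6 Proof to Theorem 3.6

(1) Use the pattern $S^\circ$. Give each retained tunable example its amplitude in the run on $S'$, and each deleted tunable example $x$ the amplitude $t^{-h(x)}$. For a fixed $A$ and large $t$, this plan is $(t,A)$-admissible. Its error tends to $0$ as $t\to\infty$. By Lemma A.8(1), the target is not hard.

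(2) The clean stream has no reversible example, so (4) applies with $n=K(\epsilon)+1$ and a constant independent of $N$. By (1),
$$\|v\|\epsilon\ge v\cdot(\theta_{\rm end}-\theta_0)\ge cN(K(\epsilon)+1)^{-h(x)},$$
which is the lower bound.

For the upper bound, use Lemma A.7 before the burst to make the margin of $x$ at least $\log(2\eta RN/\epsilon)$. This takes $O((N/\epsilon)^{1/h(x)})$ insertions. The margin only increases during the burst, so the $N$ clean steps move the model by at most $\epsilon/2$ in total. Then use Lemma A.6 to return $\xi$ to within $\epsilon/2$ of its initial value. This takes $O(\|\xi\|+\log(1/\epsilon))=O((N/\epsilon)^{1/h(x)})$ further insertions. ∎

### A.7 Proof to Corollary 4.1

(1) Small multiples of $\pm e_1,\dots,\pm e_d$ are finite convex combinations of elements of $\mathcal F$. So some finite set $\mathcal G\subset\mathcal F\setminus\{0\}$ has $\operatorname{cone}(\mathcal G)=\mathbb R^d$. Apply Lemma A.6 starting from $S(\theta_0)$.

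(2) Choose $v$ with $v\cdot x\ge1$ on $\mathcal F$. Every target with $v\cdot(\theta^*-\theta_0)<0$ is hard.

For any target, a run ending within distance $1$ of $\theta^*$ has bounded total amplitude, so it stays in a bounded set. Each of its amplitudes is then bounded below, and its length is bounded. The models produced by a bounded number of insertions from a compact set form a compact set. The target either belongs to this set or is at positive distance from it. ∎
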